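\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\wn}[1]{[\![#1]\!]}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Sharp Stepsize Bound for Tseng's Algorithm with Extrapolation from the Past and Variable Metrics on Convex Problems in Hilbert Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} Tongnoi proved that Tseng's algorithm with extrapolation from the past, variable metrics and summable errors converges for stepsizes below $1/(\sqrt{10}\mu\beta)$. Here $\beta$ is the Lipschitz constant and the metrics lie between $\alpha\Id$ and $\mu\Id$. We show that $1/\sqrt{10}$ can be replaced by $1/2$ and by no larger constant, even for the primal-dual algorithm for convex minimization. The obstruction is a constrained bilinear game in an infinite-dimensional space, with increasing metrics. Its iterates are unbounded, although the same stepsize gives convergence in each of these metrics separately. We also find the exact order of this effect. On convex problems with constant stepsize $\gamma$ and $\mu/\alpha\le\kappa$, the critical value of $\gamma\mu\beta$ is $\frac12+\Theta(\ln\kappa/\sqrt{\kappa})$ as $\kappa\to+\infty$.

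\section{Introduction}

Splitting algorithms for convex optimization are usually analysed as algorithms for monotone inclusions. Such an analysis ignores the fact that subdifferentials are very special monotone operators, so one may hope that convex problems allow longer steps. We examine this question for the following two problems.

\medskip
\noindent\textbf{Problem 1} Let $\Hc$ be a real Hilbert space, let $A:\Hc\to2^{\Hc}$ be maximally monotone, and let $B:\Hc\to\Hc$ be monotone and $\beta$-Lipschitzian with $\beta>0$. Assuming that $\zer(A+B)\ne\emptyset$, find a point of this set.

\medskip
\noindent\textbf{Problem 2} Let $\Hc,\Gc_1,\dots,\Gc_m$ be real Hilbert spaces. Let $f$ on $\Hc$ and $g_i$ on $\Gc_i$ be proper, lower semicontinuous and convex, let $L_i:\Hc\to\Gc_i$ be nonzero, bounded and linear, and let $h:\Hc\to\mathbb R$ be convex with a $\nu$-Lipschitzian gradient, $\nu>0$. Assuming that $\partial f+\sum_iL_i^*(\partial g_i)L_i+\nabla h$ has a zero,
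\[
\underset{x\in\Hc}{\text{minimize}}\quad f(x)+\sum_{i=1}^m g_i(L_ix)+h(x),
\]
and solve the Fenchel--Rockafellar dual problem.

\medskip
In a product space, Problem 2 becomes an instance of Problem 1 in which $A$ is a subdifferential \cite{CP}. Monotone variational inequalities are instances of the same kind.

Tseng's algorithm \cite{Tseng} solves Problem 1 with two evaluations of $B$ per iteration, and V\~u \cite{Vu} gave a variable metric version. Reusing the previous evaluation, as Popov \cite{Popov} did for the extragradient method, leads to the forward-reflected-backward method of Malitsky and Tam \cite{MT}; see also \cite{Bohm}. It converges for stepsizes below $1/(2\beta)$. Tongnoi \cite{Tongnoi} combined the two modifications in the scheme
\begin{equation}\label{alg}
(\forall n\in\N)\quad
\begin{cases}
y_n=x_n-\gamma_nU_n(Bp_{n-1}+a_n),\\
p_n=J_{\gamma_nU_nA}(y_n)+b_n,\\
q_n=p_n-\gamma_nU_n(Bp_n+c_n),\\
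x_{n+1}=x_n-y_n+q_n.
\end{cases}
\end{equation}
The stepsizes $\gamma_n$ are positive and the errors $a_n,b_n,c_n$ are absolutely summable. The metrics $U_n$ are self-adjoint and satisfy the condition of Combettes and V\~u \cite{CV13,CV14}:
\begin{equation}\label{metric}
U_n\succcurlyeq\alpha\Id,\qquad \mu=\sup_n\|U_n\|<+\infty,\qquad (1+\eta_n)U_{n+1}\succcurlyeq U_n,
\end{equation}
where $\alpha>0$, $\eta_n\ge0$ and $\sum_n\eta_n<+\infty$. Theorem 10 of \cite{Tongnoi} gives weak convergence if $\liminf\gamma_n>0$ and $\sup\gamma_n<1/(\sqrt{10}\mu\beta)$. Corollary 12 and Theorem 13 there carry this bound over to primal-dual inclusions and to Problem 2. Remark 11 there observes that $1/(2\mu\beta)$ suffices when there are no errors.

Two obstructions to longer steps are known, both with $U_n=\Id$. Shehu \cite{ShehuA} showed that $1/(2\beta)$ is sharp for Problem 1, by taking $A$ and $B$ to be rotations of the plane. That operator $A$ is not a subdifferential, so the example says nothing about Problem 2. For $A=0$, a rotation $B$ prevents convergence only from the stepsize $1/(\sqrt3\beta)$ on \cite{ShehuA,ShehuB}. The threshold under constraints is listed as open in \cite{ShehuB} for the reflected gradient method, which agrees with the method of \cite{MT} when $B$ is affine. We know of no earlier divergent instance of \eqref{alg} in which $A$ is a subdifferential and $\gamma_n\mu\beta$ is a constant less than $1/\sqrt3$.

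We construct such instances with $\gamma_n\mu\beta$ arbitrarily close to $1/2$, and we prove a matching convergence theorem. For constant stepsizes and $\mu/\alpha\le\kappa$, the critical value of $\gamma_n\mu\beta$ in Problem 2 turns out to be
\[
\frac12+\Theta\Big(\frac{\ln\kappa}{\sqrt\kappa}\Big)\qquad(\kappa\to+\infty).
\]
Thus convexity does allow longer steps, but the metrics permitted by \eqref{metric} can make the gain arbitrarily small. The mechanism is as follows. In a fixed metric, an orbit that diverges at a stepsize close to $1/(2\beta)$ would violate the cyclic monotonicity of $A$. An increasing metric can hide a large component of each subgradient. This component is almost orthogonal to the earlier steps but correlated with the later ones, and it can restore all the cyclic inequalities.

Section 2 collects the tools. Section 3 contains the convergence theorem and Section 4 the example; these two sections can be read independently. Section 5 applies both to Problem 2.

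\section{Preliminaries}

We use the notation of \cite{BC}. In particular, $\Gamma_0(\Hc)$ is the class of proper lower semicontinuous convex functions, $J_A=(\Id+A)^{-1}$, and $\iota_C$ and $N_C=\partial\iota_C$ are the indicator function and the normal cone operator of a closed convex set $C$. For a self-adjoint $U\succcurlyeq0$ we put $\|x\|_U=\inner{Ux}{x}^{1/2}$. Under \eqref{metric}, the resolvents in \eqref{alg} are single-valued and everywhere defined \cite{CV14}. In Problem 1 the sum $A+B$ is maximally monotone, so its graph is sequentially closed in the weak$\times$strong topology \cite{BC}. We write $X\lesssim Y$ if $X\le MY$ for an \emph{absolute} constant $M$.

\begin{lemma}[\cite{Polyak}, Section 2.2.1]\label{polyak}
Let $s_n,\zeta_n,\epsilon_n\ge0$ satisfy $s_{n+1}\le(1+\zeta_n)s_n+\epsilon_n$ and $\sum_n(\zeta_n+\epsilon_n)<+\infty$. Then $(s_n)$ converges.
\end{lemma}

\begin{lemma}[cyclic monotonicity, \cite{Rock}]\label{cyclic}
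Let $\varphi\in\Gamma_0(\Hc)$ and $u_j\in\partial\varphi(p_j)$ for $n\le j\le n+k$. Then
\[
\sum_{j=1}^k\inner{u_{n+j}-u_n}{p_{n+j}-p_{n+j-1}}\ge0.
\]
\end{lemma}

\begin{proof}
We have $\sum_{j}\inner{u_{n+j}}{p_{n+j}-p_{n+j-1}}\ge\varphi(p_{n+k})-\varphi(p_n)\ge\inner{u_n}{p_{n+k}-p_n}$.
\end{proof}

The next estimate is of Littlewood--Paley type. Its constant does not depend on $J$, and this will produce the logarithm in Section 3.

\begin{lemma}\label{dyadic}
Let $(p_n)_{n\in\Z}$ be a sequence in $\Hc$, let $k_0\ge1$ and $J\ge0$ be integers, and put $k_j=2^jk_0$, $K=k_J$,
\[
Y_n=\frac{p_n-p_{n-k_0}}{k_0},\qquad H_n=\sum_{j=0}^J\frac{p_{n+k_j}-2p_n+p_{n-k_j}}{k_j}.
\]
Then, for every set $I$ of $K$ consecutive integers,
\[
\sum_{n\in I}\|H_n\|^2\le64\sum_{n\in I}\big(\|Y_{n-K}\|^2+\|Y_n\|^2+\|Y_{n+K}\|^2\big).
\]
\end{lemma}

\begin{proof}
We have $H_n=\sum_j2^{-j}\sum_{l=1}^{2^j}(Y_{n+lk_0}-Y_{n+lk_0-k_j})$. This is the convolution of $(Y_n)$ with a kernel supported in $[-K,K]$. At a frequency $\theta$ with $s=|\sin(k_0\theta/2)|\neq0$, the modulus of its symbol is at most
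\[
\sum_j\frac{2\sin^2(2^jk_0\theta/2)}{2^js}\le2\sum_j\min\{2^js,(2^js)^{-1}\}\le8.
\]
Replace $Y_n$ by $0$ outside $(I-K)\cup I\cup(I+K)$ and apply Parseval's identity.
\end{proof}

\section{Convergence of the Variable Metric Algorithm with Longer Steps}

The first case of the following theorem is a routine sharpening of \cite[Theorem 10]{Tongnoi}. The second case passes the bound $1/(2\mu\beta)$, and it is this case that Section 4 will match.

\begin{theorem}\label{conv}
There is an absolute constant $\varepsilon_0>0$ with the following property. In Problem 1, let $(U_n)$ satisfy \eqref{metric}, let $(a_n),(b_n),(c_n)$ be absolutely summable, let $x_0,p_{-1}\in\Hc$, and let $\kappa\ge\max\{2,\mu/\alpha\}$. Suppose that one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item $\liminf\gamma_n>0$ and $\limsup\gamma_n\mu\beta<\frac12$.
\item $A=\partial\varphi$ with $\varphi\in\Gamma_0(\Hc)$, and $\ \dfrac14\le\gamma_n\mu\beta\le\dfrac12+\varepsilon_0\dfrac{\ln\kappa}{\sqrt\kappa}\ $ for all $n$.
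\end{enumerate}
Then the sequences generated by \eqref{alg} satisfy, for some $\bar x\in\zer(A+B)$:
\begin{enumerate}[label=(\roman*)]
\item $\sum_n\|x_n-p_n\|^2<+\infty$ and $\sum_n\|y_n-q_n\|^2<+\infty$;
\item $x_n\rightharpoonup\bar x$ and $p_n\rightharpoonup\bar x$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem}
\upshape
\begin{enumerate}[label=(\roman*)]
\item For constant stepsizes the lower bound $1/4$ in (b) is no restriction, because (a) covers the smaller values.
\item Suppose that $A=\partial\varphi$ and that $U_n\to U$ in norm, as happens for a fixed metric and in finite dimension. Substitute $x=\sqrt U x'$. The operators become $\partial(\varphi\circ\sqrt U)$ and the $\mu\beta$-Lipschitzian operator $\sqrt UB\sqrt U$, and the metrics become $U^{-1/2}U_nU^{-1/2}\to\Id$. After discarding finitely many iterations we may use $\kappa=2$. Hence every constant stepsize with $\gamma\mu\beta<\frac12+\varepsilon_0(\ln2)/\sqrt2$ gives convergence, whatever the value of $\mu/\alpha$.
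\item The energy in Step 2 below is of the kind used in \cite{Bohm,MT,Tongnoi}. Averaging cyclic inequalities, as in Step 6, is the time-domain form of the Zames--Falb multiplier technique; see \cite{LRP}.
\end{enumerate}
\end{remark}

\begin{proof}[Proof of Theorem \ref{conv}]
Steps 1--3 reduce the theorem to the square summability of $p_n-p_{n-1}$ and settle case (a). In case (b), Steps 4 and 5 show that the inequalities behind the energy estimate are almost equalities. Step 6 combines this with Lemma \ref{cyclic}.

\medskip
\noindent\emph{Step 1: a normal form.} Let $\vartheta_n=\prod_{j\ge n}(1+\eta_j)$, so that $\vartheta_n\downarrow1$. Replacing $U_n,\gamma_n,A,B$ by $U_n/(\mu\vartheta_n)$, $\gamma_n\mu\beta\vartheta_n$, $A/\beta$, $B/\beta$, and dividing $a_n,c_n$ by $\beta$, does not change the iterates. After discarding finitely many iterations, we may therefore assume that
\[
\beta=1,\qquad (2\kappa)^{-1}\Id\preccurlyeq U_n\preccurlyeq U_{n+1}\preccurlyeq\Id,\qquad 0<\inf_n\gamma_n\le\sup_n\gamma_n\le\lambda,
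\]
where $\lambda$ is chosen as follows. Put $\delta=2\lambda^2-\frac12$. In case (a) we take $\lambda<\frac12$, so $\delta<0$. In case (b) we have $\gamma_n\ge\frac14$, and we define $\lambda$ by
\begin{equation}\label{delta}
\delta=4\varepsilon_0\frac{\ln\kappa}{\sqrt\kappa}\le4\varepsilon_0 .
\end{equation}
This choice is legitimate, because $\lambda\ge\frac12+\frac\delta3>\frac12+\frac\delta4$ when $0<\delta\le1$.

Next replace $p_n$ by $p_n-b_n$ for $n\geq0$, and then $x_n$ by $y_n+\gamma_nU_nBp_{n-1}$, using the new $p_{n-1}$. Both changes are absolutely summable, and the new sequences satisfy
\begin{equation}\label{normal}
p_n=J_{\gamma_nU_nA}(x_n-\gamma_nU_nBp_{n-1}),\qquad x_{n+1}=p_n-\gamma_nU_n(Bp_n-Bp_{n-1})+e_n,
\end{equation}
with $\sum_n\|e_n\|<+\infty$. Since $y_n-q_n=x_n-x_{n+1}$ in \eqref{alg}, it suffices to prove (ii) and the square summability of $x_n-p_n$ and $x_n-x_{n+1}$ for \eqref{normal}. Put $\zeta_n=\sqrt{2\kappa+1}\,\|e_n\|$ and $\pi_n=\prod_{j<n}(1+\zeta_j)^{-1}$. Discarding more iterations, we assume that $\pi_n\ge\frac12$ for all $n$. In particular $\zeta_n\le1$.

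\medskip
\noindent\emph{Step 2: the energy inequality.} Set $W_n=U_n^{-1}$ and $E_n=W_n-\Id$, so that $0\preccurlyeq E_{n+1}\preccurlyeq E_n\preccurlyeq2\kappa\Id$. Set also
\[
\begin{aligned}
\Delta_n&=p_n-p_{n-1},& d_n&=Bp_n-Bp_{n-1},& t_n&=\gamma_nU_nd_n,\\
r_n&=p_n-x_n,& m_n&=p_n+p_{n-1}-2x_n,& u_n&=-\gamma_n^{-1}W_nr_n-Bp_{n-1}.
\end{aligned}
\]
By \eqref{normal}, $u_n\in Ap_n$. Since $\|d_n\|_{U_n}\le\|d_n\|\le\|\Delta_n\|$, we can define $\ell_n,\sigma_n\ge0$ by
\[
\ell_n^2=\lambda^2\|\Delta_n\|^2-\gamma_n^2\|d_n\|_{U_n}^2,\qquad
\sigma_n^2=\|r_n\|_{E_n}^2+\tfrac12\|m_n\|^2+2\ell_n^2 .
\]
Let $z\in\zer(A+B)$ and $\Ec_n=\|x_n-z\|_{W_n}^2+\|x_n-p_{n-1}\|^2$. The point $\hat x=p_n-t_n$ equals $x_n-\gamma_nU_n(u_n+Bp_n)$. Monotonicity of $A+B$ gives $\inner{W_n(\hat x-x_n)}{p_n-z}\le0$, that is,
\[
\|\hat x-z\|_{W_n}^2\le\|x_n-z\|_{W_n}^2-\|r_n\|_{W_n}^2+\|t_n\|_{W_n}^2 .
\]
Moreover, $\|r_n\|^2+\|x_n-p_{n-1}\|^2=\frac12\|\Delta_n\|^2+\frac12\|m_n\|^2$ and $\|t_n\|^2\le\|t_n\|^2_{W_n}=\lambda^2\|\Delta_n\|^2-\ell_n^2$. Hence
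\[
\hat\Ec:=\|\hat x-z\|_{W_n}^2+\|t_n\|^2\le\Ec_n-\sigma_n^2+\delta\|\Delta_n\|^2 .
\]
As $x_{n+1}=\hat x+e_n$ and $W_{n+1}\preccurlyeq W_n\preccurlyeq2\kappa\Id$, we have $\Ec_{n+1}\le(\hat\Ec^{1/2}+\zeta_n)^2\le(1+\zeta_n)(\hat\Ec+\zeta_n)$. Therefore
\begin{equation}\label{energy}
\frac{\Ec_{n+1}}{1+\zeta_n}\le\Ec_n-\sigma_n^2+\delta\|\Delta_n\|^2+\zeta_n .
\end{equation}

\medskip
\noindent\emph{Step 3: it suffices to prove that $\sum_n\|\Delta_n\|^2<+\infty$.} Assume this. Then $x_{n+1}-p_n=e_n-t_n$ is square summable, and so are $r_n$ and $x_{n+1}-x_n$. By \eqref{energy} and Lemma \ref{polyak}, $\Ec_n$ converges, so $\|x_n-z\|_{W_n}$ converges for every $z\in\zer(A+B)$. Since $u_n+Bp_n=d_n-\gamma_n^{-1}W_nr_n\to0$, every weak cluster point of the bounded sequence $(x_n)$ is a zero of $A+B$. The decreasing sequence $(W_n)$ converges pointwise to some $W\succcurlyeq\Id$. If $z,z'$ are two weak cluster points, then $\inner{x_n}{W_n(z-z')}$ converges, and hence $\inner{z-z'}{W(z-z')}=0$. Thus $z=z'$, which proves (ii).

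In case (a), we multiply \eqref{energy} by $\pi_n$ and sum. This gives $\frac12|\delta|\sum_n\|\Delta_n\|^2\le\Ec_0+\sum_n\zeta_n$, and the proof of that case is complete. From now on we are in case (b). By \eqref{delta}, we may assume that $\delta$ is smaller than any given absolute constant.

\medskip
\noindent\emph{Step 4: the form of the subgradients.} For $n\ge1$ put
\[
g_n=p_n+Bp_{n-1},\qquad \omega_n=\Delta_n+d_{n-1},\qquad \xi_n=\Delta_n-\gamma_n^{-1}r_n,\qquad v_n=\gamma_n^{-1}E_nr_n .
\]
Then $g_{n+1}-g_n=\omega_{n+1}$ and
\begin{equation}\label{u}
u_n=p_{n-1}-g_n+\xi_n-v_n .
\end{equation}
Let $\psi_n=\sigma_n+\sigma_{n-1}+\delta\|\Delta_n\|+\delta\|\Delta_{n-1}\|+\zeta_{n-1}$. We claim that
\begin{equation}\label{defects}
\|\omega_n\|+\|\xi_n\|\lesssim\psi_n,\qquad \|v_n\|\lesssim\sqrt\kappa\,\psi_n,\qquad |\inner{v_n}{\Delta_j}|\lesssim\psi_n\psi_j\quad(1\le j\le n).
\end{equation}
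Indeed, $U_n^2\preccurlyeq U_n\preccurlyeq\Id$ and $\gamma_n\le\lambda$ give
\begin{gather*}
\|\lambda d_n-t_n\|^2\le\lambda^2\|d_n\|^2-(2\lambda\gamma_n-\gamma_n^2)\|d_n\|_{U_n}^2\le\ell_n^2,\\
(\lambda-\gamma_n)^2\|\Delta_n\|^2\le(\lambda^2-\gamma_n^2)\|\Delta_n\|^2\le\ell_n^2,\\
\|t_n\|_{E_n}^2=\gamma_n^2\inner{(U_n-U_n^2)d_n}{d_n}\le\gamma_n^2\inner{(\Id-U_n)d_n}{d_n}\le\ell_n^2 .
\end{gather*}
Since $0\le2\lambda-1\le\delta$ and $\gamma_n\ge\frac14$, the first estimate in \eqref{defects} follows from the identities
\[
\omega_n=m_n+2e_{n-1}+2(\lambda d_{n-1}-t_{n-1})-(2\lambda-1)d_{n-1},\qquad 2\gamma_n\xi_n=(2\gamma_n-1)\Delta_n-m_n .
\]
The second follows from $\|E_nr_n\|\le\sqrt{2\kappa}\,\|r_n\|_{E_n}$. For the third, we use $\Delta_j=r_j-t_{j-1}+e_{j-1}$ and $E_n\preccurlyeq E_j\preccurlyeq E_{j-1}$:
\[
|\inner{E_nr_n}{\Delta_j}|\le\|r_n\|_{E_n}\|\Delta_j\|_{E_n}\le\sigma_n\big(\|r_j\|_{E_j}+\|t_{j-1}\|_{E_{j-1}}+\zeta_{j-1}\big)\le\psi_n\psi_j .
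\]

\medskip
\noindent\emph{Step 5: weighted estimates.} We have $\|p_{n-1}-z\|^2\le2\Ec_n$, so $\|\Delta_n\|^2\le4(\Ec_n+\Ec_{n+1})$. Then \eqref{energy} implies
\[
\limsup_n\Ec_n^{1/n}\le\frac{1+4\delta}{1-4\delta}<1+9\delta .
\]
Fix $N\in\N$ and put $\rho_n=(1+9\delta)^{-\max\{n-N,0\}}$. The number $D\ge0$ defined by
\[
D^2=\sum_{n\ge0}\rho_n\|\Delta_n\|^2+D_0,\qquad D_0=\delta^{-1}\Big(\Ec_0+\sum_n\zeta_n\Big),
\]
is therefore finite. We shall bound it independently of $N$. Multiply \eqref{energy} by $\rho_n\pi_n$ and sum, using $\rho_{n+1}\le\rho_n$. This gives $\sum_n\rho_n\sigma_n^2\le2\delta D^2$, and hence $\sum_{n\ge1}\rho_n\psi_n^2\lesssim\delta D^2$.

Choose $k_0=\lceil\delta^{-1/2}\rceil$, $J=\lfloor\frac14\log_2(1/\delta)\rfloor$ and $K=2^Jk_0\le2\delta^{-3/4}$. Since $K\delta$ is small, the weights change by a factor of at most $2$ over $3K$ steps. For a sequence $(s_n)$ of vectors or numbers, write $\wn{s_n}=(\sum_{n\ge3K}\rho_n\|s_n\|^2)^{1/2}$. Then
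\begin{equation}\label{shifts}
\wn{\Delta_{n+j}}\lesssim D,\qquad \wn{\psi_{n+j}}\lesssim\sqrt\delta\,D\qquad(|j|\le2K+1).
\end{equation}
Monotonicity of $B$ gives $\|x-y\|\le\|(x+Bx)-(y+By)\|$, and $p_n+Bp_n=g_{n+1}-\Delta_{n+1}$. Hence, for $i<j$,
\[
\|p_{n+j}-p_{n+i}\|\le\|\Delta_{n+i+1}\|+\|\Delta_{n+j+1}\|+\sum_{l=i+2}^{j+1}\|\omega_{n+l}\|.
\]
By \eqref{defects} and \eqref{shifts}, we obtain
\begin{equation}\label{displ}
\wn{p_{n+j}-p_{n+i}}\lesssim\big(1+|j-i|\sqrt\delta\big)D\qquad(|i|,|j|\le2K).
\end{equation}

\medskip
\noindent\emph{Step 6: cycles of many lengths.} Let $k_0\le k\le K$ and $n\ge3K$. Insert \eqref{u} into Lemma \ref{cyclic} and use
\[
\sum_{j=1}^k\inner{p_{n+j-1}-p_{n-1}}{\Delta_{n+j}}=\frac12\|p_{n+k}-p_{n-1}\|^2-\frac12\sum_{j=0}^k\|\Delta_{n+j}\|^2.
\]
The result is
\begin{align*}
\frac12\sum_{j=0}^k\|\Delta_{n+j}\|^2\le{}&\frac12\|p_{n+k}-p_{n-1}\|^2-\sum_{j=1}^k\inner{\omega_{n+j}}{p_{n+k}-p_{n+j-1}}+\sum_{j=1}^k\inner{\xi_{n+j}-\xi_n}{\Delta_{n+j}}\\
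&-\sum_{j=1}^k\inner{v_{n+j}}{\Delta_{n+j}}+\sum_{j=0}^{k-1}\inner{v_n}{\Delta_{n-j}}+\inner{v_n}{p_{n+k}-2p_n+p_{n-k}} .
\end{align*}
Multiply by $\rho_n/k$ and sum over $n\ge3K$. The left side becomes at least $\frac12\sum_{n\ge4K}\rho_n\|\Delta_n\|^2$. On the right we use \eqref{defects}--\eqref{displ}, the Cauchy--Schwarz inequality and $k\sqrt\delta\ge1$. Up to absolute constants, the first five terms contribute at most
\[
k\delta D^2,\qquad k\delta D^2,\qquad \sqrt\delta D^2,\qquad\delta D^2,\qquad\delta D^2,
\]
and each of these is at most $2\delta^{1/4}D^2$.

Now average over $k=k_0,2k_0,\dots,2^Jk_0$. In the notation of Lemma \ref{dyadic}, the sixth term contributes $(J+1)^{-1}\sum_{n\ge3K}\rho_n\inner{v_n}{H_n}$. Applying that lemma to consecutive blocks of length $K$, and then using \eqref{displ}, we get
\[
\wn{H_n}\lesssim\wn{Y_{n-K}}+\wn{Y_n}+\wn{Y_{n+K}}\lesssim\sqrt\delta\,D .
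\]
Also $\wn{v_n}\lesssim\sqrt{\kappa\delta}\,D$. Altogether,
\begin{equation}\label{final}
\sum_{n\ge4K}\rho_n\|\Delta_n\|^2\lesssim\Big(\delta^{1/4}+\frac{\delta\sqrt\kappa}{\ln(1/\delta)}\Big)D^2 .
\end{equation}
Since $\ln\kappa\le2\kappa^{1/4}$, we have $\delta\le\kappa^{-1/4}$ when $\varepsilon_0\le\frac18$. The bracket in \eqref{final} is then at most $(4\varepsilon_0)^{1/4}+16\varepsilon_0$. For a small absolute $\varepsilon_0$, the left side of \eqref{final} is therefore at most $D^2/2$, and
\[
\sum_{n\le N}\|\Delta_n\|^2\le D^2\le2D_0+2\sum_{n<4K}\|\Delta_n\|^2 .
\]
The right side does not depend on $N$, so Step 3 completes the proof.
\end{proof}

\section{A Divergent Example with Increasing Metrics}

We now show that the range in Theorem \ref{conv}(b) has the right order. The example needs neither errors nor varying stepsizes, and it satisfies \eqref{metric} with $\eta_n=0$.

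\begin{theorem}\label{example}
There are absolute constants $M_0>0$ and $\kappa_0\ge2$ with the following property. For every $\kappa\ge\kappa_0$ and every $\gamma$ in the nonempty range
\[
\frac12+M_0\frac{\ln\kappa}{\sqrt\kappa}\le\gamma\le1,
\]
there exist a separable infinite-dimensional real Hilbert space $\Hc$, a closed convex set $C\subset\Hc$ containing $0$, a linear operator $S=-S^*$ with $\|S\|=1$, self-adjoint operators $U_n$, and points $x_0,p_{-1}$ such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item $\kappa^{-1}\Id\preccurlyeq U_n\preccurlyeq U_{n+1}$ and $\|U_n\|=1$ for all $n$, and $U_n\to\Id$ pointwise.
\item Although $0\in\zer(N_C+S)$, algorithm \eqref{alg} with $A=N_C$, $B=S$, $\gamma_n=\gamma$ and no errors gives $\|x_n\|\to+\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
\upshape
\begin{enumerate}[label=(\roman*)]
\item Take $\kappa$ large and $\gamma$ at the lower end of the range. By Remark \ref{rem}(ii), the same problem with the same stepsize is solved if the metric is frozen at any one $U_n$, or at their limit. So the divergence is caused by the variation of the metrics. The same remark shows that infinite dimension is necessary.
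\item We prescribe the orbit first and then fit a convex set to it. This is the interpolation viewpoint of \cite{THG}, which was used in \cite{GTD} to construct cycles.
\end{enumerate}
\end{remark}

\begin{proof}[Proof of Theorem \ref{example}]
We construct an orbit $(p_n)$ and the vectors $u_n$ which the algorithm requires to be normal to $C$ at $p_n$. We need $\inner{u_n}{p_n}\ge0$ and $\inner{u_n}{p_n-p_j}\ge0$. In Step 1, a fast rotation provides a margin close to $2\gamma-1$, and a slow rotation secures the inequalities with $j<n$. In Step 2, the metrics repair the inequalities with $j>n$. Step 3 checks that the margin pays for this repair.

Throughout, $T=\sqrt\kappa\ge20$, $\frac12\le\gamma\le1$, and
\[
\phi(k)=\frac{T^2k}{T^2+k^2}\quad(k\in\Z),\qquad\text{so that}\quad \phi(k)\le\min\Big\{k,\frac{T^2}k\Big\}\le2\phi(k)\quad(k\ge1).
\]

\medskip
\noindent\emph{Step 1: two rotations.} Let $\mathbb E$ denote integration against the probability measure $Te^{-T\theta}d\theta$ on $(0,+\infty)$. Let $\Kc$ be the corresponding complex $L^2$ space, regarded as a real Hilbert space with $\inner xy=\re\mathbb E[x\bar y]$. Multiplication by $\ii$ is a skew-adjoint isometry of $\Kc$. The function $w(\theta)=e^{\ii\theta}$ satisfies
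\[
\mathbb E\,w^k=\frac T{T-\ii k}=\chi(k)+\ii\,\frac{\phi(k)}T,\qquad \chi(k)=\frac{T^2}{T^2+k^2},\qquad \mathbb E|1-w|^2\le\frac2{T^2}.
\]
In $\Kc\oplus\Kc$, define
\[
p_n'=\big((\ii w)^{-n},\ \sqrt{24T}\,w^{-n}\big),\qquad u_n'=p'_{n-1}-p'_n-\ii\gamma(2p'_{n-1}-p'_{n-2}).
\]
Put $P(s)=-1+(1-2\ii\gamma)s+\ii\gamma s^2$. For $k\in\Z$ we have $\inner{u_n'}{p'_{n-k}}=G(k):=G_1(k)+24\,G_2(k)$, where
\[
G_1(k)=\re\mathbb E\big[P(\ii w)(\ii w)^{-k}\big],\qquad G_2(k)=T\re\mathbb E\big[P(w)w^{-k}\big].
\]

We first estimate $G_1$. Directly,
\[
G_1(0)=-1+2\gamma\chi(1)-\frac{\phi(1)}T+\frac{\gamma\phi(2)}T\ge2\gamma-1-\frac2T .
\]
For $k\ne0$ and $l\in\{0,1,2\}$,
\[
|\mathbb E\,w^{l-k}|\le\Big(1+\frac2T\Big)\frac T{\sqrt{T^2+k^2}}\le\Big(1+\frac2T\Big)\sqrt{1+T^{-2}}\;|\phi(k)| .
\]
The moduli of the coefficients of $P$ sum to at most $2+\sqrt5$. Hence $|G_1(k)|\le5|\phi(k)|$ for $k\ne0$.

For $G_2$ we write $P(s)=-\ii\gamma+(s-1)+\ii\gamma(1-s)^2$. This gives
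\[
|G_2(k)+\gamma\phi(k)|\le T|\chi(k-1)-\chi(k)|+\frac2T,\qquad |\chi(k-1)-\chi(k)|\le\frac{|2k-1|}{T^2+k^2}.
\]
Thus $|G_2(0)|\le3/T$, and $|G_2(k)+\gamma\phi(k)|\le(3|\phi(k)|+2)/T$ for $k\ne0$. Combining the estimates, we find for $k\ge1$ that
\begin{equation}\label{base}
G(0)\ge2\gamma-1-\frac{74}T,\qquad G(k)\le-\phi(k)+\frac{48}T,\qquad G(-k)\le33\,\phi(k)+\frac{48}T .
\end{equation}

\medskip
\noindent\emph{Step 2: the component governed by the metrics.} We use the classical device of writing a function in the Hardy space $H^1$ as a product of two functions in $H^2$. Let $J=\lceil\log_2T\rceil$, $T_j=2^jT$ and $\tau_j=1-1/T_j$. On the unit disc, define
\[
F_{-1}(s)=1,\qquad F_j(s)=2^{-j}\frac{\sqrt{1-s}}{1-\tau_js}\quad(0\le j\le J).
\]
Their Taylor coefficients $F_{j,l}$ are real and square summable. Let $\Gc$ be a real Hilbert space with orthonormal basis $(e_{j,l})$, where $-1\le j\le J$ and $l\in\Z$. Define
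\[
V_ne_{j,l}=\begin{cases}e_{j,l},&l\le n,\\ T^{-2}e_{j,l},&l>n,\end{cases}
\qquad z_n^-=\sum_j\sum_{l\ge0}F_{j,l}\,e_{j,n-l},\qquad z_n^+=\sum_j\sum_{l\ge0}F_{j,l}\,e_{j,n+1+l}.
\]
With $\Lambda=363$ and $p''_{-1}=0$, put for $n\ge0$
\begin{equation}\label{gadget}
p_n''=p_{n-1}''+\sqrt{\Lambda/T}\,\big(z_n^-+T^{-1}z_n^+\big),\qquad
u_n''=V_n^{-1}(p''_{n-1}-p_n'')=-\sqrt{\Lambda/T}\,\big(z_n^-+Tz_n^+\big).
\end{equation}

By Parseval's identity, for $k\in\Z$,
\[
\inner{z_n^-}{z_{n+k}^-}=\inner{z_n^+}{z_{n+k}^+}=R(k):=\frac1\pi\int_0^\pi\sum_j|F_j(e^{\ii\theta})|^2\cos(k\theta)\,d\theta .
\]
The product $Q(k):=\inner{z_n^+}{z_{n+k}^-}$ vanishes for $k\le0$. For $k\ge1$ it is the coefficient of $s^{k-1}$ in $\sum_jF_j(s)^2$. Hence
\[
-\inner{u_n''}{p''_{n+k}-p''_{n+k-1}}=\frac\Lambda T\big(2R(k)+TQ(k)+T^{-1}Q(-k)\big)\qquad(k\ge-n).
\]
Put $\Psi(k)=\sum_{l=1}^kQ(l)$, with $\Psi(0)=0$, and $\Omega(k)=\sum_{|l|<k}R(l)$. Summation gives
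\begin{align}
\inner{u_n''}{p_n''-p''_{n+k}}&=\Lambda\Psi(k)+\frac\Lambda T\big(\Omega(k+1)-R(0)\big)&&(k\ge1),\label{future}\\
\inner{u_n''}{p_n''-p''_{n-k}}&=-\frac\Lambda T\big(\Omega(k)+R(0)\big)-\frac\Lambda{T^2}\Psi(k-1)&&(1\le k\le n+1).\label{past}
\end{align}
We claim that, for $k\ge1$,
\begin{equation}\label{three}
\frac{\phi(k)}{11}\le\Psi(k)\le3T,\qquad R(0)\lesssim\ln T,\qquad 0\le\Omega(k)\lesssim(1+\phi(k))\ln T .
\end{equation}

First, $\Psi(k)$ is the coefficient of $s^{k-1}$ in $\sum_jF_j(s)^2/(1-s)$, so
\[
\Psi(k)=1+\sum_{j=0}^J4^{-j}k\tau_j^{k-1}.
\]
The upper bound follows from $k\tau_j^{k-1}\le\sum_{l\ge0}\tau_j^l=T_j$. For the lower bound, note that $\tau_j^{k-1}\ge1/e$ when $k\le T_j$. If $k\le T$, the term $j=0$ is at least $k/e$. If $T<k\le T^2$, some $j\le J$ satisfies $k\le T_j<2k$, and its term is at least $T^2/(4ek)$. If $k>T^2$, then $\Psi(k)\ge1\ge\phi(k)$. Since $4e<11$, the first claim follows.

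Secondly, $|1-\tau_je^{\ii\theta}|^2=T_j^{-2}+4\tau_j\sin^2(\theta/2)$. Therefore
\[
R(0)\lesssim1+\sum_{j=0}^J4^{-j}\int_0^\pi\frac{\theta\,d\theta}{T_j^{-2}+\theta^2}\lesssim\sum_{j=0}^J4^{-j}\ln T_j\lesssim\ln T .
\]

Thirdly, the formula for the Dirichlet kernel and $|1-e^{\ii\theta}|=2\sin(\theta/2)$ give
\[
\Omega(k)=1+\frac2\pi\sum_{j=0}^J\int_0^\pi\frac{4^{-j}}{|1-\tau_je^{\ii\theta}|^2}\,\sin\big((k-\tfrac12)\theta\big)\,d\theta .
\]
The factor in front of the sine is positive and decreasing, and its value at $0$ is $T^2$. By the second mean value theorem, each integral lies in $[0,2T^2/(k-\frac12)]$. Thus $0\le\Omega(k)\le1+3(J+1)T^2/k$. We also have $\Omega(k)\le2kR(0)$. Using the first bound for $k>T$ and the second for $k\le T$ proves \eqref{three}.

\medskip
\noindent\emph{Step 3: the convex set.} On $\Hc=(\Kc\oplus\Kc)\oplus\Gc$, set
\[
S(x',x'')=(\ii x',0),\qquad U_n(x',x'')=(x',V_nx''),\qquad p_n=(p_n',p_n''),\qquad u_n=(u_n',u_n'').
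\]
Then $S=-S^*$, $\|S\|=1$, $U_nS=S$, and (i) holds. Let $n_0=\lceil T^2\rceil$ and $\epsilon=(\ln T)/T$. By \eqref{base} and \eqref{future}--\eqref{three}, there is an absolute constant $M$ such that, for $n\ge n_0$,
\begin{align*}
\inner{u_n}{p_n-p_{n+k}}&\ge2\gamma-1+(\Lambda/11-33)\phi(k)-M\epsilon&&(k\ge1),\\
\inner{u_n}{p_n-p_{n-k}}&\ge2\gamma-1+\phi(k)-M\epsilon\,(1+\phi(k))&&(1\le k\le n),\\
\inner{u_n}{p_n}&\ge2\gamma-1-M\epsilon\,(1+\phi(n+1)).
\end{align*}
The last line uses \eqref{past} with $k=n+1$. Here $\Lambda/11=33$ and $\phi(n+1)\le1$. Take $M_0=M/2$, and take $\kappa_0\ge400$ so large that $M\epsilon\le\frac12$ for $\kappa\ge\kappa_0$. The range of $\gamma$ is then nonempty, and in it $2\gamma-1\ge2M\epsilon$. So all three right sides are nonnegative.

Let $C$ be the closed convex hull of $\{0\}\cup\{p_n:n\ge n_0\}$. We have shown that $u_n\in N_C(p_n)$ for $n\ge n_0$. For these $n$ put $x_n=p_{n-1}-\gamma S(p_{n-1}-p_{n-2})$. By the definitions of $u_n'$ and $u_n''$, and since $N_C(p_n)$ is a cone,
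\[
x_n-\gamma U_nSp_{n-1}-p_n=U_nu_n\in\gamma U_nN_C(p_n).
\]
Thus $p_n=J_{\gamma U_nN_C}(x_n-\gamma U_nSp_{n-1})$ and $x_{n+1}=p_n-\gamma U_n(Sp_n-Sp_{n-1})$. After shifting the index by $n_0$, this is \eqref{alg} without errors.

Finally, the $\Gc$-component of $x_{n+1}$ is $p_n''$. By \eqref{gadget}, its coordinates along $e_{-1,0},\dots,e_{-1,n}$ are all at least $\sqrt{\Lambda/T}$. Hence $\|x_{n+1}\|^2\ge\Lambda(n+1)/T\to+\infty$.
\end{proof}

\section{The Sharp Bound for the Primal-Dual Splitting Algorithm}

We return to Problem 2. On $\Hc\oplus\Gc_1\oplus\dots\oplus\Gc_m$, let $\mathbf A$ be the subdifferential of the function $(x,v_1,\dots,v_m)\mapsto f(x)+\sum_ig_i^*(v_i)$, and let
\[
\mathbf B(x,v_1,\dots,v_m)=\Big(\nabla h(x)+\sum_iL_i^*v_i,\,-L_1x,\dots,-L_mx\Big),\qquad \beta=\nu+\Big(\sum_i\|L_i\|^2\Big)^{1/2}.
\]
By \cite{CP}, $\mathbf B$ is monotone and $\beta$-Lipschitzian, $\mathbf A+\mathbf B$ has a zero, and each zero is a pair of primal and dual solutions. The \emph{primal-dual algorithm} of \cite[Theorem 13]{Tongnoi} is \eqref{alg} applied to $\mathbf A$ and $\mathbf B$ with block diagonal metrics. (The linear term and the translations allowed there can be absorbed into $f$ and $g_i$.)

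For $\kappa\ge1$, let $c(\kappa)$ be the supremum of the numbers $c$ with the following property: the primal-dual algorithm with a constant stepsize $0<\gamma<c/(\mu\beta)$ converges weakly to a zero of $\mathbf A+\mathbf B$ for every instance of Problem 2, all starting points, all absolutely summable errors, and all block diagonal metrics that satisfy \eqref{metric} with $\mu/\alpha\le\kappa$.

\begin{corollary}\label{pd}
Let $\varepsilon_0,M_0,\kappa_0$ be the constants of Theorems \ref{conv} and \ref{example}.
\begin{enumerate}[label=(\roman*)]
\item For every $\kappa\ge\kappa_0$,
\[
\frac12+\varepsilon_0\frac{\ln\kappa}{\sqrt\kappa}\le c(\kappa)\le\frac12+M_0\frac{\ln\kappa}{\sqrt\kappa}.
\]
\item In each of Theorem 10, Corollary 12 and Theorem 13 of \cite{Tongnoi}, the constant $1/\sqrt{10}$ can be replaced by $1/2$, and by no larger number.
\end{enumerate}
\end{corollary}

\begin{proof}
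(i) Since $\mathbf A$ is a subdifferential, the lower bound follows from the two cases of Theorem \ref{conv}. For the upper bound, take $C,S,(U_n)$ from Theorem \ref{example} with $\gamma=\frac12+M_0(\ln\kappa)/\sqrt\kappa$, and set
\[
m=1,\qquad\Gc_1=\Hc,\qquad f=\iota_C,\qquad g_1=\iota_C^*,\qquad L_1=-S,\qquad h=0 .
\]
Problem 2 is then the bilinear game $\min_{x\in C}\sup_{v\in C}\inner{x}{Sv}$. Its standing assumption holds, because $0\in\partial f(0)$ and $0\in C=\partial g_1(0)$. We have
\[
\mathbf A(x,v)=N_C(x)\times N_C(v),\qquad \mathbf B(x,v)=(Sv,Sx).
\]
Use the metrics $U_n\oplus U_n$ and the starting points $(x_0,x_0)$ and $(p_{-1},p_{-1})$. By induction, the primal and the dual iterates both equal the unbounded sequence of Theorem \ref{example}. Here $\mu=1$ and $\beta=1+\nu$, where $\nu>0$ is arbitrary. Thus $c(\kappa)\le\gamma(1+\nu)$, and we let $\nu\downarrow0$.

(ii) Theorem \ref{conv}(a) is \cite[Theorem 10]{Tongnoi} with the constant $1/2$. The other two results are derived in \cite{Tongnoi} by applying that theorem in a product space, so they inherit the constant. Conversely, let $c>1/2$. For large $\kappa$ and small $\nu$, the divergent instance in (i) has $\gamma\mu\beta<c$ and satisfies all the other hypotheses of the three results.
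\end{proof}

\begin{remark}
\upshape
The bounds in Corollary \ref{pd}(i) also hold for monotone Lipschitzian variational inequalities, because this class is covered by Theorem \ref{conv} and contains the example of Theorem \ref{example}. We have not optimized $\varepsilon_0$, $M_0$ or $\kappa_0$. The results determine the limit of $c(\kappa)$ and the order at which it is approached, but not the value of $c(\kappa)$ for a given $\kappa$.
\end{remark}

\end{document}
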